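# Efficient Inference for High-Dimensional Probabilistic PLS: A Closed-Form Information Bound and a Spectral Estimator That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard errors for probabilistic partial least squares (PPLS) rest on fixed-dimension theory, although the dimension is often comparable to the sample size. We determine the best attainable accuracy in that regime. The model is Gaussian, the loadings are unknown, and the dimensions grow proportionally to the sample size. The numbers of views and factors are fixed, and the factors have distinct nonsingular covariances with nonzero couplings. For a factor strictly above a spectral threshold, we obtain the optimal asymptotic covariance in closed form: it is a Wishart covariance with inflated noise, minus one rank-one term per view. Strictly below the threshold, the information is zero. Given the number of factors above the threshold, a spectral estimator attains the bound with unknown noise variances, even for factors below the PCA threshold in every view. When all factors are above the threshold, this gives asymptotically exact and efficient confidence intervals for the latent PPLS parameters.

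## 1 Introduction

PPLS describes the dependence between two groups of variables through a few paired latent factors. The variances and couplings of these pairs measure how strongly the views are associated. Hu and Wang (2026) estimate them by maximizing the likelihood over orthonormal loadings, and attach standard errors from the Fisher information. Their normality theorem keeps the dimensions $p,q$ fixed as the sample size $N$ grows. In their high-noise simulations with $N=2000$, the mean squared error of the couplings rises about twentyfold when $p=q$ goes from 200 to 500.

When $p$ and $q$ are proportional to $N$, the loadings cannot be estimated consistently. They become incidental parameters in the sense of Neyman and Scott (1948). We determine how much information about the latent parameters survives, and how to extract it.

**Under Assumption 1, the paper makes three contributions.**

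1. **The exact information bound.** The likelihood integrated over the loadings is locally asymptotically normal (Theorem 1). Its inverse information is the explicit form (4), which bounds the local minimax risk of every estimator (Corollary 1).

2. **An efficient estimator.** One eigenvector of a reweighted sample covariance carries all the first-order information about a factor. Algorithm 1 finds the right weights from the data and attains the bound for every factor above the threshold (Theorem 2).

3. **Calibrated standard errors.** If all factors are above the threshold, the resulting intervals for the PPLS parameters have asymptotically exact coverage. Intervals of the classical width undercover in the local worst case, whatever estimator they are centered on (Corollary 2).

## 2 Related Work

**Inference in PPLS.** The identifiable model is due to el Bouhaddani et al. (2018). Hu and Wang (2026) estimate the noise first and then hold it fixed, and we retain that step.

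**One-view spiked models.** Baik, Ben Arous and Péché (2005) found the PCA threshold, and Paul (2007) proved asymptotic normality of the outlying eigenvalues. Onatski, Moreira and Hallin (2013) analyzed the integrated likelihood below the threshold. The closest precedent for Theorem 1 is Dharmawansa, Johnstone and Onatski (2014), who proved local asymptotic normality for supercritical spiked F-ratios. In those problems the invariant data form a single spectrum. With several views there is no such reduction.

**Correlated spiked models.** Keup and Zdeborová (2025) derived recovery thresholds and state evolution for two views. Mergny and Zdeborová (2026) analyzed spectral PLS. Du, Hu and Lepsveridze (2026) gave spectral methods that reach the detection and weak-recovery thresholds, and Pu, Zhang and Hu (2026) proved central limit theorems for alignment in spiked CCA. Our threshold and fixed-point equation are of the kind found in this literature, as is the use of reweighted spectra. The new results here are the information bound and its attainment.

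**Tools.** We use the Gaussian comparison of Gordon (1985) to obtain an edge bound of the type in Lehner (1999). The resolvent calculation follows Haagerup and Thorbjørnsen (2005), and the outlier equation follows Benaych-Georges and Nadakuditi (2011). Gaussian representations of spherical integrals appear in Guionnet and Maïda (2005). Deducing normality from a quadratic likelihood expansion and contiguity is Le Cam's argument (Le Cam and Yang, 2000).

## 3 Model and Information Bound

### 3.1 The multi-view PPLS model

We allow any fixed number $L\ge1$ of views. View $a$ is the $N\times p_a$ matrix
$$X_a=\sigma_a\,(T_aW_a^\top+E_a),\qquad W_a^\top W_a=I_r. \tag{1}$$
The entries of $E_a$ are standard normal. For each sample $i$ and factor $k$, the vector $((T_a)_{ik})_{a\le L}$ is $\mathcal N(0,\Theta_k)$. These entries and vectors are all independent. We write $\Gamma_k=I+\Theta_k$.

PPLS is the case $L=2$, $(\sigma_1,\sigma_2)=(\sigma_e,\sigma_f)$ and
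$$\Theta_k=\begin{pmatrix}\theta_k^2/\sigma_e^2& b_k\theta_k^2/(\sigma_e\sigma_f)\\ b_k\theta_k^2/(\sigma_e\sigma_f)&(b_k^2\theta_k^2+\sigma_h^2)/\sigma_f^2\end{pmatrix}. \tag{2}$$

Put $\gamma_a=p_a/N$, and let $\tau(\Theta)$ be the largest eigenvalue of the matrix $(\Theta_{ab}^2/\sqrt{\gamma_a\gamma_b})_{a,b}$.

**Assumption 1.**

- (A1) $L$ and $r$ are fixed, and each $\gamma_a$ has a limit in $(0,\infty)$.
- (A2) The $\Theta_k$ are fixed, distinct and positive definite. They have no zero entries, and their first rows are positive.
- (A3) At the limiting ratios, $\tau(\Theta_k)>1$ for $k\le r_+$ and $\tau(\Theta_k)<1$ for $k>r_+$.

Positivity of the first row only fixes the signs of the loadings. For PPLS, (A2) follows from the usual conditions that $\theta_k^2,b_k,\sigma_h^2>0$ and that $b_k\theta_k^2$ strictly decreases in $k$. The PCA threshold in view $a$ is $\Theta_{aa}^2=\gamma_a$, so a factor can have $\tau>1$ while lying below all of these thresholds.

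**Notation.** The symbol $\circ$ is the entrywise product. In matrix sums and products, vectors in $\mathbb R^L$ stand for diagonal matrices. Scalar operations on vectors act entrywise, and $\operatorname{tr}(A)^2$ means $\operatorname{tr}(A^2)$. Deterministic quantities use the current ratios $\gamma_a$, except in limiting distributions. They depend smoothly on these ratios, so changes of order $1/N$ are negligible throughout.

### 3.2 The variance formula

If $\tau(\Theta)>1$, Lemma 2 shows that there is a unique $\nu\in(0,\infty)^L$ such that
$$\nu_a\,(\Theta\Omega^{-1}\Theta)_{aa}=\gamma_a,\qquad \Omega=I+\Theta+\nu. \tag{3}$$
For symmetric $F$, define
$$\boxed{\;\mathcal V_\Theta(F)=2\operatorname{tr}(F\Omega F\Omega)-2\sum_{a=1}^L\frac{\nu_a^2}{\gamma_a}\,(F\Theta)_{aa}^2\;} \tag{4}$$
This will be the optimal asymptotic variance for estimating $\operatorname{tr}(F\Theta)$. With known loadings, the optimal variance is $2\operatorname{tr}(F\Gamma F\Gamma)$.

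**Proposition 1 (Cost of unknown loadings).** If $\tau(\Theta)>1$ and $F\ne0$, then
$$\mathcal V_\Theta(F)\ge 2\operatorname{tr}(F\Gamma F\Omega)>2\operatorname{tr}(F\Gamma F\Gamma).$$

*Proof.* Cauchy–Schwarz and (3) give $(F\Theta)_{aa}^2\le(F\Omega F)_{aa}\gamma_a/\nu_a$. Substitute this in (4), and use $\Omega-\nu=\Gamma$ and $\nu\succ0$. ∎

We write $\mathcal N(0,\mathcal V_\Theta)$ for the law of a centered Gaussian symmetric matrix $\Delta$ with $\operatorname{Var}\operatorname{tr}(F\Delta)=\mathcal V_\Theta(F)$. Its inverse covariance is the symmetric bilinear form determined by
$$\mathcal I_\Theta(h,h)=\sup_F\{2\operatorname{tr}(Fh)-\mathcal V_\Theta(F)\}.$$
A subscript $k$ refers to $\Theta_k$.

### 3.3 Local asymptotic normality

Let $\mathbb P_h$ be the law of the data when $\Theta_k$ is replaced by $\Theta_k+h_k/\sqrt N$, the $\sigma_a$ are fixed, and the $W_a$ are independent and uniform on their Stiefel manifolds. The $h_k$ may depend on $N$, provided they converge.

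**Theorem 1 (Information in the integrated likelihood).** Under Assumption 1, there are randomized statistics $\Delta_1,\dots,\Delta_{r_+}$, not depending on $h$, such that under $\mathbb P_0$
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\sum_{k\le r_+}\Big[\mathcal I_k(h_k,\Delta_k)-\tfrac12\mathcal I_k(h_k,h_k)\Big]+o_P(1). \tag{5}$$
They converge jointly in distribution to independent $\mathcal N(0,\mathcal V_k)$ matrices.

The proof is in Section 5.3. The uniform prior is only a device, as the next result shows.

**Corollary 1 (Bound for all estimators).** Suppose Assumption 1 holds.

(a) Let $\vartheta\mapsto(\Theta_k)_{k\le r_+}$ be a smooth parameterization with injective derivative, and put
$$\mathbf I_{ij}=\sum_{k\le r_+}\mathcal I_k(\partial_i\Theta_k,\partial_j\Theta_k).$$
Let $l\ge0$ be a loss with closed, convex, symmetric sublevel sets. Every estimator $\hat\vartheta$, even one given the $\sigma_a$, satisfies
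$$\sup_{\mathcal H}\ \liminf_{N\to\infty}\ \max_{u\in\mathcal H}\ \sup_{W}\ \mathbb E_{\vartheta+u/\sqrt N,\,W}\ l\big(\sqrt N(\hat\vartheta-\vartheta)-u\big)\ \ge\ \mathbb E\,l\big(\mathcal N(0,\mathbf I^{-1})\big),$$
where $\mathcal H$ ranges over finite sets.

(b) For $k>r_+$, no estimator of $\Theta_k$ is $\sqrt N$-consistent uniformly over the loadings and a neighborhood of $\Theta_k$.

*Proof.* The supremum over $W$ is at least the uniform average. For the averaged experiment, (a) is the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), whose hypothesis is Theorem 1.

For (b), perturb only block $k$. By (5), $\mathbb P_h$ and $\mathbb P_0$ merge in total variation. If $\|h_k\|>2C$, the error therefore exceeds $C/\sqrt N$ with probability at least $1/2-o(1)$ under one of them. Here $C$ is arbitrary. ∎

## 4 The Spectral Estimator

Take $\sigma_a=1$ until Section 4.3, and put $S_{ab}=X_a^\top X_b/N$. A *weight* is a positive definite $L\times L$ matrix $B$. It defines the block matrix
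$$S[B]=(B_{ab}S_{ab})_{a,b}.$$
A simple eigenvalue $\rho$ of $S[B]$, with unit eigenvector $\psi=(\psi_a)_a$, has gradient in $B$ equal to
$$Q=(\psi_a^\top S_{ab}\psi_b)_{a,b}, \tag{6}$$
and $\rho=\operatorname{tr}(BQ)$. We will recover a factor's whole covariance from $Q$. Throughout, $\Theta$ is a matrix as in (A2) and $\Gamma=I+\Theta$.

### 4.1 Limiting outliers

For $g\succ0$ with all $g_{aa}<1$, set
$$Z(g)=g^{-1}+\operatorname{diag}\Big(\frac{\gamma_a}{1-g_{aa}}\Big).$$
Let $\mathcal Z$ be the open set of matrices $Z$ with $Z\succ Z(g)$ for some such $g$. Call $g$ *stable* if, in addition,
$$\operatorname{diag}\big((1-g_{aa})^2/\gamma_a\big)\succ g\circ g.$$

**Lemma 1 (Stable solution).** The map $g\mapsto Z(g)$ is an analytic diffeomorphism from the stable matrices onto $\mathcal Z$. Its inverse $g(Z)$ has a negative definite derivative in every positive definite direction.

*Proof.* Fix $Z$. Solutions of $Z(g)=Z$ correspond, through $x_a=g_{aa}$, to fixed points of
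$$\phi(x)_a=\big[(Z-\gamma/(1-x))^{-1}\big]_{aa}.$$
The domain is the convex set where $x<1$ and the inverted matrix is positive definite. Each coordinate of $\phi$ is increasing and convex. At a fixed point, $\phi'_{ab}=g_{ab}^2\gamma_b/(1-x_b)^2$, so stability means that $\phi'$ has spectral radius below one.

If $Z\succ Z(g')$, then $x'=(g'_{aa})$ satisfies $\phi(x')<x'$. Iteration from zero therefore increases to a fixed point $x<x'$. Convexity gives $x'-x>\phi'(x)(x'-x)$, so this point is stable.

If $x$ is stable and $x''$ is any fixed point, convexity gives $(I-\phi'(x))(x''-x)\ge0$, and hence $x''\ge x$. Thus the stable solution is unique.

Finally, differentiation gives
$$-\dot g=g\Big(\dot Z-\frac{\gamma\dot x}{(1-x)^2}\Big)g,\qquad -(I-\phi')\dot x=\big((g\dot Zg)_{aa}\big)_a .$$
At a stable point, $\dot Z=0$ forces $\dot g=0$. The map is therefore a local diffeomorphism. In particular $Z(g)-\epsilon I$ is in its range for small $\epsilon$, so $Z(g)\in\mathcal Z$. If $\dot Z\succ0$, then $\dot x\le0$ and $-\dot g\succeq g\dot Zg\succ0$. ∎

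The efficient weight will be
$$B_*(\Theta)=\Lambda_*^{-1/2}\,\Theta\Gamma^{-1}\,\Lambda_*^{-1/2},\qquad \Lambda_*=\operatorname{diag}(\gamma_a+\Theta_{aa}). \tag{7}$$

**Lemma 2 (Threshold).**

(a) If $\tau(\Theta)>1$, then (3) has a unique positive solution. With $m=1/(1+\nu)$ and $V=(\Theta^{-1}+m)^{-1}$, we have $B_*^{-1}\in\mathcal Z$ and
$$g(B_*^{-1})=\Lambda_*^{-1/2}V\Lambda_*^{-1/2}. \tag{8}$$
For this $g$, the largest eigenvalue of $g\circ\Gamma$ equals one, is simple, and has a positive eigenvector.

(b) If $\tau(\Theta)<1$, then $B_*^{-1}\in\mathcal Z$ and (8) holds with $m=0$. Moreover, $g\circ\Gamma\prec I$ for every stable $g$.

*Proof.* **Step 1 (Fixed point).** For any $m\ge0$, put
$$M=\Theta-V=Vm\Theta=V(m+m\Theta m)V. \tag{9}$$
When $m=1/(1+\nu)$, we also have $M=\Theta\Omega^{-1}\Theta$. Thus (3) reads
$$m_a=\frac{M_{aa}}{\gamma_a+M_{aa}},\qquad\text{equivalently}\qquad M_{aa}=\frac{\gamma_am_a}{1-m_a}. \tag{10}$$
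The map $m\mapsto(M_{aa}/(\gamma_a+M_{aa}))_a$ is increasing from $[0,1]^L$ to $[0,1)^L$. Its derivative at zero is $(\Theta_{ab}^2/\gamma_a)$, with Perron eigenvalue $\tau$. If $\tau>1$, iteration from a small multiple of the Perron vector increases to a positive solution.

**Step 2 (Stability).** For any solution of (10), $(\Lambda_*)_{aa}-V_{aa}=\gamma_a/(1-m_a)$. Hence the right side of (8) solves $Z(g)=B_*^{-1}$. It is stable exactly when
$$P:=\kappa-V\circ V\succ0,\qquad \kappa_a:=\gamma_a/(1-m_a)^2. \tag{11}$$
For $m=0$, this says $\tau<1$. For $m>0$, (9) gives
$$\sum_bP_{ab}m_b=\frac{M_{aa}}{1-m_a}-(VmV)_{aa}>0 .$$
Since $P$ is symmetric with nonpositive off-diagonal entries, it follows that $P\succ0$. Lemma 1 now gives (8), together with uniqueness and smoothness of $\nu$.

**Step 3 (Top eigenvalue).** In case (a), $I-g\circ\Gamma$ is congruent, through $\Lambda_*^{1/2}$, to $\gamma/(1-m)-V\circ\Theta$. Put $\Theta'=m^{1/2}\Theta m^{1/2}$ and $V'=\Theta'(I+\Theta')^{-1}$. By (9) and (10), the quadratic form of $\gamma/(1-m)-V\circ\Theta$ at the vector $(m_az_a)_a$ is
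$$\operatorname{tr}(z^2V'\Theta')-\operatorname{tr}(zV'z\Theta')=\frac12\sum_{i,j}\frac{(t_i-t_j)^2}{(1+t_i)(1+t_j)}\,z_{ij}^2 .$$
Here $t_i$ are the eigenvalues of $\Theta'$, and $z_{ij}$ are the entries of $\operatorname{diag}(z)$ in its eigenbasis. The sum is nonnegative. It vanishes exactly when $\operatorname{diag}(z)$ commutes with $\Theta'$, that is, when $z$ is constant.

**Step 4 (No subcritical outliers).** Suppose that $g$ is stable and $y^\top(g\circ\Gamma)y\ge|y|^2>0$. Put $x_a=\sqrt{1-g_{aa}}\,|y_a|$. By Cauchy–Schwarz,
$$|x|^4\le\big(y^\top(g\circ\Theta)y\big)^2\le\sum_{a,b}\frac{x_ax_b\,g_{ab}^2\sqrt{\gamma_a\gamma_b}}{(1-g_{aa})(1-g_{bb})}\ \sum_{a,b}\frac{x_ax_b\Theta_{ab}^2}{\sqrt{\gamma_a\gamma_b}}<\tau|x|^4 .$$
Hence $\tau>1$. ∎

Call $\rho>0$ an *outlier* of $\Theta$ at weight $B$ if $\rho B^{-1}\in\mathcal Z$ and $I-g(\rho B^{-1})\circ\Gamma$ is singular. Call it *regular* if the kernel is spanned by one vector with no zero entries.

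By Lemma 1 and the Schur product theorem, $g(\rho B^{-1})\circ\Gamma$ has a negative definite derivative in $\rho$. A regular outlier therefore extends to a local branch $\rho_\Theta(B)$, analytic in $(\Theta,B)$ and homogeneous of degree one in $B$. Lemma 2(a) gives such a branch with $\rho_\Theta(B_*)=1$.

To invert a branch, take $(B,Q)$, set $g=g(\operatorname{tr}(BQ)\,B^{-1})$, and define
$$R=g^{-1}BQB\,g^{-1}-\operatorname{diag}\Big(\frac{\gamma_a(BQB)_{aa}}{(1-g_{aa})^2}\Big),\qquad \eta_a=\operatorname{sign}(R_{1a})\sqrt{(gR)_{aa}},$$
$$\Psi(B,Q)=\eta^{-1}R\,\eta^{-1}-I. \tag{12}$$

**Lemma 3 (Inversion).**

(a) Along a regular branch, $\Psi(B,\nabla\rho_\Theta(B))=\Theta$, and $\Psi$ is analytic near these arguments.

(b) For Lebesgue-almost every $B$, every outlier of every $\Theta_k$ is regular, and no two factors share an outlier.

*Proof.* (a) Consider two functions of $g$: the value $\rho_\Theta(Z(g)^{-1})$, and the simple eigenvalue of $g\circ\Gamma$ near one. They equal one on the same hypersurface. Both have a negative derivative along $t\mapsto g(tZ)$, so their gradients are positive multiples of each other.

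These gradients are $R/\rho^2$ and $\Gamma\circ yy^\top$, where $y$ is the unit kernel vector with $y_1>0$. Hence $R=c\,\Gamma\circ yy^\top$ with $c>0$. The equation $(g\circ\Gamma)y=y$ gives $(gR)_{aa}=cy_a^2$. Thus $\eta=\sqrt c\,y$, which proves (a).

(b) The polynomial $\det(I-g\circ\Gamma_k)$ is irreducible, being the symmetric determinant after an invertible affine substitution. Its constant term is one. Its coefficients of $g_{aa}$, $g_{ab}^2$ and $g_{1a}g_{1b}g_{ab}$ determine $\Gamma_k$. It is therefore coprime to the polynomial of any other factor. By degree, it is also coprime to the principal minors of $I-g\circ\Gamma_k$ of order $L-1$.

At a shared or irregular outlier, one of these other polynomials vanishes too. Such $g$ lie in an algebraic set of codimension at least two, so the corresponding weights $\rho Z(g)^{-1}$ form a null set. ∎

### 4.2 Sample outliers

Rotate each view so that $X_a=[x_{a1},\dots,x_{ar},E_a^\circ]$. Here $E_a^\circ$ is pure noise, and $[x_{1k},\dots,x_{Lk}]$ has independent $\mathcal N(0,\Gamma_k)$ rows. Define
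$$G_a=E_a^\circ E_a^{\circ\top}/N,\qquad \mathcal G=\bigoplus_aG_a,\qquad U_k=N^{-1/2}\bigoplus_ax_{ak},\qquad U=[U_1,\dots,U_r],$$
$$\mathcal R(Z)=(Z\otimes I_N-\mathcal G)^{-1},\qquad g_N(Z)_{ab}=N^{-1}\operatorname{tr}\mathcal R_{ab},\qquad \mathcal T(Z)=U^\top\mathcal R(Z)U .$$

**Lemma 4 (Resolvent estimates).** Let $\mathcal K$ be a compact subset of the limiting set $\mathcal Z$. There is $c>0$ such that, with probability tending to one, $Z\otimes I-\mathcal G\succeq cI$ throughout $\mathcal K$. For every $j$,
$$\|g_N-g\|_{C^j(\mathcal K)}=o_P(N^{-1/2}),\qquad \Big\|\mathcal T-\bigoplus_k g\circ\Gamma_k\Big\|_{C^j(\mathcal K)}=O_P(N^{-1/2}).$$

The proof is in Appendix A.1.

The nonzero eigenvalues of $S[B]$ are those of $(B\otimes I)(\mathcal G+UU^\top)$. Taking Schur complements gives the following *counting rule* for $Z=\rho B^{-1}\in\mathcal K$. The number of eigenvalues of $S[B]$ equal to $\rho$ is the number of eigenvalues of $\mathcal T(Z)$ equal to one, and likewise for "greater than". In particular, sample eigenvalues in this range lie within $o_P(1)$ of outliers.

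Let $S^{(k)}$ be the sample covariance after projecting out the true loadings of all factors except $k$. It is used only in proofs. It obeys the same counting rule, with the diagonal block $\mathcal T_{kk}$ in place of $\mathcal T$.

**Lemma 5 (Decoupling of factors).** Let $\rho_k$ be a regular branch for $\Theta_k$ on a sufficiently small fixed ball of weights, and put
$$\chi(B)=\prod_{l\ne k}\det\big(I-g(\rho_k(B)B^{-1})\circ\Gamma_l\big).$$
With probability tending to one, the following hold.

(a) $S^{(k)}[B]$ has exactly one eigenvalue $\tilde\rho(B)$ near $\rho_k(B)$, and $\|\tilde\rho-\rho_k\|_{C^j}=O_P(N^{-1/2})$ for every $j$.

(b) Whenever $|\chi(B)|\ge N^{-1/10}$, the matrix $S[B]$ has exactly one eigenvalue $\hat\rho(B)$ within $c|\chi(B)|$ of $\rho_k(B)$, where $c>0$ is fixed. Uniformly over these weights, $\nabla\hat\rho-\nabla\tilde\rho=O_P(N^{-4/5})$.

*Proof.* Part (a) follows from Lemma 4 and the implicit function theorem, applied to the simple eigenvalue of $\mathcal T_{kk}(\rho B^{-1})$ near one.

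In the window of (b), the complementary block $I-\mathcal T_{-k,-k}$ has an inverse of norm $O(N^{1/10})$. Eliminating it replaces $\mathcal T_{kk}$ by
$$\mathcal T_{kk}+\mathcal T_{k,-k}(I-\mathcal T_{-k,-k})^{-1}\mathcal T_{-k,k}.$$
By Lemma 4, the added term is $O_P(N^{-9/10})$ and its first derivatives are $O_P(N^{-4/5})$. The simple eigenvalue near one still has a $\rho$-derivative bounded away from zero. It thus crosses one exactly once, within $O_P(N^{-9/10})$ of $\tilde\rho$. Implicit differentiation gives the gradient bound. ∎

### 4.3 Algorithm and guarantee

**Algorithm 1.** The input is the data, $r$ and $r_+$.

1. **Noise.** Let $\hat\sigma_a^2$ be the mean of the $p_a-r$ smallest eigenvalues of $X_a^\top X_a/N$. Divide $X_a$ by $\hat\sigma_a$.
2. **Pilot.** Draw independent weights $B_1,B_2,\dots$ from a fixed positive density on the positive definite cone. At stage $j$, compute $\Psi(B_j,Q)$ from (6) and (12) for each eigenpair of $S[B_j]$ with $\frac j{j+1}\rho B_j^{-1}\in\mathcal Z$. Keep the result if it is farther than $N^{-1/4}$ from all results already kept. Stop when there are $r_+$ pilots $\check\Theta_k$.
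3. **Reweighting.** Draw $\Xi$ uniformly from the unit ball of symmetric matrices. Put $\hat B_k=B_*(\check\Theta_k)+\Xi/\log N$.
4. **Output.** Take the eigenpair of $S[\hat B_k]$ whose eigenvalue is nearest to $\rho_{\check\Theta_k}(\hat B_k)$, using the branch of Lemma 2(a). Return $\hat\Theta_k=\Psi(\hat B_k,Q)$.

If an operation is undefined, or the pilot search exceeds $N$ stages, return a fixed value. The perturbation in step 3 keeps the eigenvalues of different factors from coinciding.

**Theorem 2 (Efficiency).** Suppose Assumption 1 holds, and let the data have latent covariances $\Theta_k+h_k/\sqrt N$, with $h_k$ convergent. For any loadings and positive noise variances, after relabeling the output,
$$\big(\sqrt N(\hat\Theta_k-\Theta_k)-h_k\big)_{k\le r_+}\ \Rightarrow\ \bigotimes_{k\le r_+}\mathcal N(0,\mathcal V_k).$$
The algorithm uses $O_P(1)$ eigendecompositions.

## 5 Scalar Form of the Integrated Likelihood

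In Sections 5.1 and 5.2, $r=1$ and $\sigma_a=1$. The true covariance is $\Theta$ and the candidate is $\Theta'$. For $\lambda\in(0,\infty)^L$, put
$$A=\Theta'^{-1},\qquad K=(I+A)^{-1},\qquad B=\lambda^{-1/2}K\lambda^{-1/2}.$$
Relative to pure noise, the likelihood at the stacked loading vector $w$ is $\det(I-K)^{N/2}\exp(Nw^\top S[K]w/2)$. Substituting $v_a=\sqrt{\lambda_a}\,w_a$ shows that, for every $\lambda$, the integrated likelihood is
$$\mathcal L_N(\Theta')=\det(I-K)^{N/2}\,e^{N\sum_a\lambda_a/2}\,\mathcal J(I-S[B],\lambda). \tag{13}$$
Here $\mathcal J(\mathbf A,\lambda)=\mathbb E\exp(-Nv^\top\mathbf Av/2)$, with the $v_a$ independent and uniform on spheres of radii $\sqrt{\lambda_a}$.

The next lemma evaluates $\mathcal J$ for a suitable $\lambda$. Let $\pi_a$ be the projection onto view $a$.

**Lemma 6 (Spherical integral).** Suppose that $\mathbf A$ is symmetric, with a simple zero eigenvalue, unit kernel vector $\psi$, and all other eigenvalues in $[c,1/c]$. Put $u_a=|\pi_a\psi|^2$, and let $\mathbf C$ be the pseudoinverse of $\mathbf A$. Suppose that, for some $\xi_0\in[c,1/c]$,
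$$\lambda_a=N^{-1}\operatorname{tr}(\pi_a\mathbf C)+\xi_0^2u_a\qquad(a\le L). \tag{14}$$
Define $\Sigma_{ab}=2N^{-1}\operatorname{tr}(\pi_a\mathbf C\pi_b\mathbf C)+4\xi_0^2\,\psi^\top\pi_a\mathbf C\pi_b\psi$. Then, uniformly for fixed $c>0$,
$$\mathcal J(\mathbf A,\lambda)=(1+o(1))\,c_N\prod_a\lambda_a^{1-p_a/2}\,\big({\det}'\mathbf A\cdot\det\Sigma\cdot\xi_0^2\,u^\top\Sigma^{-1}u\big)^{-1/2}.$$
Here $\det'$ omits the zero eigenvalue, and $c_N$ depends only on $N$ and the $p_a$.

If instead all eigenvalues lie in $[c,1/c]$, the same holds with $\xi_0=0$, with the factor $\xi_0^2u^\top\Sigma^{-1}u$ omitted, and with another $c_N$.

The proof is in Appendix A.2.

### 5.1 The limiting objective

For $B^{-1}\in\mathcal Z$ and $g=g(B^{-1})$, set
$$D(B)=\log\det B+\operatorname{tr}(B^{-1}g)-\log\det g+\sum_a\gamma_a\log(1-g_{aa}),$$
$$f(A,\lambda)=\log\det(I-K)+\sum_a(\lambda_a-\gamma_a\log\lambda_a)-D(B).$$
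The expression for $D$ is stationary in $g$. Its gradient in $Z=B^{-1}$ is therefore $g(Z)-Z^{-1}$.

**Proposition 2 (Curvature).**

(a) Let $\tau(\Theta)>1$. At $\Theta'=\Theta$, the Lagrangian $f(A,\lambda)+\omega(\rho_\Theta(B)-1)$ has a nondegenerate critical point in $(\lambda,\omega)$, with $\lambda=\Lambda_*$ and $\omega>0$. Let $2\ell(\Theta';\Theta)$ be the critical value along its smooth continuation. At $\Theta'=\Theta$, the gradient of $\ell$ in $\Theta'$ is zero and its Hessian is $-\mathcal I_\Theta$.

(b) Let $\tau(\Theta)<1$. At $\Theta'=\Theta$, the function $f(A,\cdot)$ has a nondegenerate critical point at $\Lambda_*$. The continued critical value is constant in $\Theta'$.

*Proof.* **Step 1 (Change of variables).** Put $\tilde V=\lambda^{1/2}g\lambda^{1/2}$, and define $s$ by $1-s_a=\gamma_a/(\lambda_a-\tilde V_{aa})$. The equation $Z(g)=B^{-1}$ becomes
$$\tilde V=(A+s)^{-1},\qquad \lambda_a=\tilde V_{aa}+\gamma_a/(1-s_a).$$
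By Lemma 2, the base point is $s=m$. There $\partial\lambda/\partial s=P\succ0$, so $s$ is a local coordinate. Substitution gives, up to a constant,
$$f=\log\det A-\log\det(A+s)+\operatorname{tr}(s\tilde V)+\sum_a\gamma_a\Big[\log(1-s_a)+\frac1{1-s_a}\Big].$$
In particular, $\partial f/\partial s_a=\gamma_as_a/(1-s_a)^2-(\tilde Vs\tilde V)_{aa}$. Thus $s=0$ is critical for every $A$, with constant value and Hessian $\gamma-\Theta'\circ\Theta'$. This proves (b).

In case (a), let $e$ be the largest eigenvalue of $\tilde V\circ\Theta-\gamma/(1-s)$. This matrix is congruent to $g\circ\Gamma-I$, so $e$ has the same sign and zero set as $\rho_\Theta(B)-1$. For $\mu\in\mathbb R^L$, define
$$\Phi(A,s,\mu)=f+\mu^\top\big(\tilde V\circ\Theta-\gamma/(1-s)\big)\mu .$$
The top eigenvalue is simple, so maximizing over the direction of $\mu$ is a nondegenerate elimination. It leaves $f+|\mu|^2e$. It therefore suffices to show that $(s,\mu)=(m,m)$ is a nondegenerate critical point of $\Phi$, and to expand the critical value.

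**Step 2 (Expansion).** Put $A=\Theta^{-1}+H$, $\mu=m+\alpha$, $s=m+\beta$ and $Y=H+\beta$. By (9), the linear part of $\Phi$ is
$$\operatorname{tr}\big((\Theta-V-M)H\big)+\sum_a(2\alpha_a-\beta_a)\Big(M_{aa}-\frac{\gamma_am_a}{1-m_a}\Big).$$
It vanishes by (9) and (10). Using $\tilde V=V-VYV+VYVYV+\cdots$, the quadratic part is
$$\begin{aligned}&-\tfrac12\operatorname{tr}(\Theta H)^2+\tfrac12\operatorname{tr}(VY)^2+\operatorname{tr}(V\alpha\Theta\alpha)-\operatorname{tr}(YV\beta V)-2\operatorname{tr}(YV\alpha M)+\operatorname{tr}(YVYM)\\&\quad+\sum_a\kappa_a\Big[-(1-m_a)\alpha_a^2-2m_a\alpha_a\beta_a+\tfrac12(1+2m_a)\beta_a^2\Big].\end{aligned}$$
Let $J=V\circ M+\kappa m$, which is positive definite. Let $d_a=(MHV)_{aa}$ and $\delta=\beta-\alpha$. Since $\Theta=V+M$, the quadratic part equals
$$-\tfrac12\operatorname{tr}(MH)^2-\tfrac12(\alpha-\delta)^\top P(\alpha-\delta)+\delta^\top(P+J)\delta+2d^\top\delta .$$
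It is nondegenerate in $(\alpha,\delta)$. Its critical value is $-\mathcal Q$, where
$$\mathcal Q=\tfrac12\operatorname{tr}(MH)^2+d^\top(P+J)^{-1}d .$$

**Step 3 (Inverting the curvature).** If $\Theta'=\Theta+h$, then $H=-\Theta^{-1}h\Theta^{-1}$ to first order. With $e_a$ the coordinate vectors, define
$$\langle h,h'\rangle=\tfrac12\operatorname{tr}(\Omega^{-1}h\Omega^{-1}h'),\qquad k_a=(e_ae_a^\top\Theta+\Theta e_ae_a^\top)/m_a .$$
The identities $M=\Theta\Omega^{-1}\Theta$ and $\Theta\Omega^{-1}=Vm$ give
$$\tfrac12\operatorname{tr}(MH)^2=\langle h,h\rangle,\qquad d_a=-\langle h,k_a\rangle .$$
Using also $m^{-1}\Omega^{-1}m^{-1}=m^{-1}-V$ and (10), we obtain
$$\big(\langle k_a,k_b\rangle\big)_{a,b}=V\circ V-V\circ M+\kappa(1-m).$$
Adding $P+J$ cancels all off-diagonal terms and leaves $2\kappa$. By the Woodbury identity, the form dual to $\mathcal Q$ is
$$2\operatorname{tr}(F\Omega F\Omega)-\sum_a\frac{[\operatorname{tr}(Fk_a)]^2}{2\kappa_a}=\mathcal V_\Theta(F).$$
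Hence $\mathcal Q=\mathcal I_\Theta(h,h)$. ∎

### 5.2 The likelihood of one factor

**Proposition 3 (One-factor expansion).** Let $r=1$, assume (A1) and (A2), and let $h$ be bounded.

If $\tau(\Theta)>1$, put $\tilde\Theta=\Psi(B_*,\nabla\tilde\rho(B_*))$, where $\tilde\rho(B)$ is the largest eigenvalue of $S[B]$. Then $\tilde\Theta-\Theta=O_P(N^{-1/2})$, and
$$\log\frac{\mathcal L_N(\Theta+h/\sqrt N)}{\mathcal L_N(\Theta)}=\mathcal I_\Theta\big(h,\sqrt N(\tilde\Theta-\Theta)\big)-\tfrac12\mathcal I_\Theta(h,h)+o_P(1).$$
If $\tau(\Theta)<1$, the left side is $o_P(1)$.

*Proof.* Suppose first that $\tau>1$. The rate for $\tilde\Theta$ follows from Lemmas 3(a) and 5(a). We work on events of probability tending to one.

**Step 1 (The bulk).** Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $S[B]$. By Lemma 2(a) and the counting rule, there is $\epsilon>0$ such that $\rho_2\le1-\epsilon$ and $\rho_1\ge1-\epsilon/2$ on a fixed neighborhood of $B_*$. There,
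$$D_N(B):=N^{-1}\sum_{i\ge2}\log(1-\rho_i)=N^{-1}\operatorname{tr}\varphi(S[B])$$
for a fixed $\varphi\in C_c^\infty$.

The pure-noise matrix $S^\circ[B]$, built from the $E_a^\circ$, is a principal submatrix of codimension $L$. By interlacing, $D_N$ differs by $O(1/N)$ from $N^{-1}\log\det(I-S^\circ[B])$. Both functions have bounded derivatives of each order, so the interpolation inequality (18) makes their difference $o(N^{-1/2})$ in every $C^j$. The gradient of the second function in $Z=B^{-1}$ is $g_N-Z^{-1}$. Lemma 4 gives
$$\|\nabla D_N-\nabla D\|_{C^j}=o_P(N^{-1/2}). \tag{15}$$

**Step 2 (The sample critical point).** In the Lagrangian of Proposition 2, replace $D$ by $D_N$ and $\rho_\Theta$ by $\tilde\rho$. By (15), Lemma 5(a) and nondegeneracy, it has a critical point $(\lambda_N,\omega_N)$ for all $\Theta'$ in a fixed neighborhood of $\Theta$. As a function of $\Theta'$, this point is within $O_P(N^{-1/2})$ of the deterministic one in $C^2$. Write its critical value as $2\ell_N(\Theta')$. Then $\nabla^2\ell_N-\nabla^2\ell(\cdot;\Theta)=o_P(1)$ uniformly.

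At this point, $\mathbf A=I-S[B]$ has a simple zero eigenvalue. Since
$$\lambda_a\partial_{\lambda_a}S[B]=-\tfrac12(\pi_aS[B]+S[B]\pi_a),$$
stationarity in $\lambda_a$ reads
$$\lambda_a-\gamma_a-N^{-1}\operatorname{tr}(\pi_a\mathbf C)+N^{-1}(p_a-u_a)-\omega_Nu_a=0 .$$
This is exactly (14), with $\xi_0^2=\omega_N+1/N$.

Apply Lemma 6 to (13) at $\Theta'=\Theta$ and at $\Theta'=\Theta+h/\sqrt N$. The quantities $\lambda,\xi_0,u,\Sigma$ differ by $o_P(1)$ between these two points, because the spectral gap is bounded below. Therefore
$$\log\frac{\mathcal L_N(\Theta+h/\sqrt N)}{\mathcal L_N(\Theta)}=N\big[\ell_N(\Theta+h/\sqrt N)-\ell_N(\Theta)\big]+o_P(1). \tag{16}$$

**Step 3 (The score).** The map $\Theta''\mapsto\nabla\rho_{\Theta''}(B_*)$ has the smooth left inverse $\Psi(B_*,\cdot)$. Its domain and target have the same dimension, so it is a local diffeomorphism. Thus $\tilde\rho$ and $\rho_{\tilde\Theta}$ have the same gradient at $B_*$, and by homogeneity the same value. They differ by $O_P(N^{-1/2})$ in $C^2$. Within distance $O_P(N^{-1/2})$ of $B_*$, their values and gradients therefore differ by $O_P(1/N)$.

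The critical points defining $\ell_N(\Theta)$ and $\ell(\Theta;\tilde\Theta)$ both have weights within that distance. With (15), nondegeneracy shows that these points differ by $o_P(N^{-1/2})$. The gradient of a critical value is the partial gradient of its Lagrangian, so
$$\nabla\ell_N(\Theta)=\nabla\ell(\Theta;\tilde\Theta)+o_P(N^{-1/2})=\mathcal I_\Theta(\cdot,\tilde\Theta-\Theta)+o_P(N^{-1/2}).$$
The last equality is Proposition 2 applied at $\tilde\Theta$. Taylor expansion of (16) gives the claim.

**Step 4 (Below the threshold).** If $\tau<1$, Lemma 2(b) and the counting rule keep all eigenvalues below $1-\epsilon$ near $B_*$. Include all of them in $D_N$, drop the constraint, and use the last part of Lemma 6. Steps 1 and 2 again give (16). Now (15) and Proposition 2(b) give $\nabla\ell_N=o_P(N^{-1/2})$ uniformly, so (16) is $o_P(1)$. ∎

### 5.3 Proofs of Theorems 1 and 2

Steps 1–3 take place under $\mathbb P_0$.

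**Step 1 (Noise).** We have $\operatorname{tr}(X_a^\top X_a)/(N\sigma_a^2)=p_a+O_P(1)$, and the $r$ largest eigenvalues contribute $O_P(1)$. Hence $\Upsilon=\operatorname{diag}(\sigma_a/\hat\sigma_a)=I+O_P(1/N)$. Using $\hat\sigma_a$ replaces the weight $B$ by $\Upsilon B\Upsilon$ and conjugates $Q$ by $\Upsilon$. Lemma 5 is uniform in $B$, so these changes are absorbed in its error terms.

**Step 2 (Pilots).** Condition on the sequence $(B_j)$. Almost surely, every $B_j$ satisfies Lemma 3(b) at the limiting ratios. By Lemma 2(b), factors $k>r_+$ have no outliers. By Lemma 2(a), each factor $k\le r_+$ has an outlier throughout a neighborhood of $B_*(\Theta_k)$, and the sequence visits this neighborhood infinitely often.

There is thus a finite stage, independent of $N$, by which each of these factors has an outlier that passes the acceptance test with a margin. By the counting rule and Lemmas 3 and 5, every result computed by that stage is within $O_P(N^{-1/2})$ of some $\Theta_k$ with $k\le r_+$. The separation rule keeps one result per factor. After labeling by proximity, $\check\Theta_k-\Theta_k=O_P(N^{-1/2})$. This also proves the bound on the number of eigendecompositions.

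**Step 3 (Refinement).** Put $t=1/\log N$. At the limiting ratios, $\chi$ is analytic near $B_*$, and by Lemma 3(b) it is not identically zero. Some derivative of order $j\ge0$ is therefore nonzero at $B_*$.

For large $N$, the degree-$j$ Taylor polynomial of $\Xi\mapsto\chi(B_*+t\Xi)$ has coefficient norm at least $ct^j$, and its remainder is $O(t^{j+1})$. Polynomials of degree at most $j$ and unit norm form a compact set, and each has a null zero set. It follows that
$$\Pr\big(|\chi(B_*+t\Xi)|\le t^{j+1/2}\big)\to0 .$$
Since $\hat B_k=B_*+t\Xi+O_P(N^{-1/2})$, Lemma 5(b) applies. The predicted eigenvalue has error $O_P(N^{-1/2})$, so the algorithm selects $\hat\rho(\hat B_k)$.

By Lemmas 3(a) and 5(a), the function $B\mapsto\Psi(B,\nabla\tilde\rho(B))-\Theta_k$ is $O_P(N^{-1/2})$ in $C^1$. Moving from $B_*$ to $\hat B_k$ changes it by $o_P(N^{-1/2})$. Hence
$$\hat\Theta_k=\tilde\Theta_k+o_P(N^{-1/2}), \tag{17}$$
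where $\tilde\Theta_k$ is the statistic of Proposition 3 computed from $S^{(k)}$. Put $\Delta_k=\sqrt N(\hat\Theta_k-\Theta_k)$. These statistics are tight.

**Step 4 (Contiguity).** Let $\mathbb Q_k$ be the joint law of the data, the loadings and the algorithm's random draws when only the first $k$ blocks are perturbed. Given the loadings, these laws differ by $O(N^{-1/2})$ changes in a fixed-dimensional Gaussian covariance.

The likelihood ratio of $N$ samples from $\mathcal N(0,\Gamma+h/\sqrt N)$ against $\mathcal N(0,\Gamma)$ has second moment
$$\det\big(I-(\Gamma^{-1}h)^2/N\big)^{-N/2}=O(1).$$
Thus the $\mathbb Q_k$ are mutually contiguous, and their likelihood ratios are bounded in $L^2$ on every sub-$\sigma$-field. In particular, (17) holds under all of them.

**Step 5 (One factor at a time).** Let $\mathcal F$ be generated by the data and the random draws. Enlarge it by revealing all loadings except those of factor $k$. The data then split into two independent parts. The projections on the revealed loadings do not involve $\Theta_k$. The remainder is a one-factor model with uniform loadings in dimensions $p_a-r+1$.

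The density $\mathsf L_k$ of $\mathbb Q_k$ against $\mathbb Q_{k-1}$ on the enlarged field is therefore the ratio in Proposition 3. By (17), $\mathsf L_k-\mathsf E_k\to0$ in probability, where
$$\mathsf E_k=\exp\big\{\mathcal I_k(h_k,\Delta_k)-\tfrac12\mathcal I_k(h_k,h_k)\big\}$$
for $k\le r_+$, and $\mathsf E_k=1$ otherwise.

For fixed $C$, the difference $\min(\mathsf L_k,C)-\min(\mathsf E_k,C)$ tends to zero in $L^1$. Now $\mathsf E_k$ is tight and $\mathcal F$-measurable, while $\mathsf L_k$ is uniformly integrable. Conditioning on $\mathcal F$ and letting $C\to\infty$ gives
$$\mathbb E_{\mathbb Q_{k-1}}[\mathsf L_k\mid\mathcal F]=\mathsf E_k+o_P(1).$$
The left sides multiply to $d\mathbb P_h/d\mathbb P_0$. This proves (5).

**Step 6 (Normality).** Let $(\Delta_k^\infty)$ be a subsequential limit in distribution. By (5) and uniform integrability, for every $h$,
$$\mathbb E\exp\sum_{k\le r_+}\mathcal I_k(h_k,\Delta_k^\infty)=\exp\sum_{k\le r_+}\tfrac12\mathcal I_k(h_k,h_k).$$
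This is the moment generating function of independent $\mathcal N(0,\mathcal V_k)$ matrices, which proves Theorem 1.

Changing measure by (5) shifts the limit by $h$ under $\mathbb P_h$. Finally, the algorithm is invariant under rotating and rescaling each view. Its output therefore has the same law for all loadings and noise variances, which proves Theorem 2. ∎

### 5.4 Standard errors for PPLS

Let $\vartheta=(\theta_1^2,b_1,\dots,\theta_r^2,b_r,\sigma_h^2)$. Label the $\hat\Theta_k$ by decreasing off-diagonal entry. Invert (2), using the estimated noise variances and taking $\sigma_h^2$ from the first block, to obtain $\check\vartheta$. Then take one weighted least-squares step:
$$\hat\vartheta=\check\vartheta+\hat{\mathbf I}^{-1}\Big(\sum_k\mathcal I_{\hat\Theta_k}\big(\partial_i\Theta_k(\check\vartheta),\ \hat\Theta_k-\Theta_k(\check\vartheta)\big)\Big)_i .$$
Here $\hat{\mathbf I}$ is the plug-in version of $\mathbf I$. Let $\mathbf I_0$ be the classical information for $\vartheta$ with known loadings.

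**Corollary 2 (Calibrated intervals).** Consider PPLS with positive parameters and strictly decreasing $b_k\theta_k^2$. Suppose Assumption 1 holds with $r_+=r$. Let $z>0$, and let $\zeta$ be standard normal.

(a) $\sqrt N(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,\mathbf I^{-1})$, and $\hat\vartheta$ attains the bound of Corollary 1(a) for bounded continuous losses.

(b) The interval $\hat\vartheta_i\pm z\sqrt{(\hat{\mathbf I}^{-1})_{ii}/N}$ has limiting coverage $\Pr(|\zeta|\le z)$, uniformly over the loadings.

(c) Any interval of half-width $z\sqrt{(\mathbf I_0^{-1})_{ii}/N}$ has local worst-case coverage, in the sense of Corollary 1(a), at most
$$\Pr\Big(|\zeta|\le z\sqrt{(\mathbf I_0^{-1})_{ii}/(\mathbf I^{-1})_{ii}}\Big)<\Pr(|\zeta|\le z).$$

*Proof.* The pilot $\check\vartheta$ is $\sqrt N$-consistent. Taylor expansion gives
$$\sqrt N(\hat\vartheta-\vartheta)=\mathbf I^{-1}\Big(\sum_k\mathcal I_k(\partial_i\Theta_k,\Delta_k)\Big)_i+o_P(1),$$
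also under local alternatives. Theorem 2 and continuity of $\mathcal I_\Theta$ prove (a) and (b). Proposition 1 gives $\mathbf I\prec\mathbf I_0$, and (c) is Corollary 1(a) with an indicator loss. ∎

## 6 Worked Examples

The following are evaluations of (4), not simulations.

**One view.** For $L=1$, equation (3) gives $\nu=\gamma(1+\Theta)/(\Theta^2-\gamma)$. Then (4) equals
$$\frac{2(1+\Theta)^2}{1-\gamma/\Theta^2}.$$
This agrees with the variance of the bias-corrected top eigenvalue implied by Paul (2007).

**The PPLS coupling.** For $r=1$ and unit noise, the optimal asymptotic variance for $b$ is
$$\frac{(\theta^2+1+\nu_1)\big(\sigma_h^2+1+\nu_2+b^2(1+\nu_1)\big)+b^2(1+\nu_1)^2}{\theta^4}-\frac{b^2}2\Big(\frac{\nu_1^2}{\gamma_1}+\frac{\nu_2^2}{\gamma_2}\Big).$$

**A factor below both PCA thresholds.** Take $p_1=p_2=N$, $\Theta_{11}=\Theta_{22}=0.9$ and $\Theta_{12}=0.8$. Each view is subcritical by itself, but $\tau=1.45$. Equation (3) gives $\nu_1=\nu_2\approx5.985$.

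The optimal asymptotic variance for $\Theta_{12}$ is about $39.9$, against $4.25$ with known loadings. Root-$N$ inference is thus possible. However, a nominal 95% interval of the classical width has local worst-case coverage below 48%.

## 7 Discussion

**Where the information is lost.** Unknown noise variances cost nothing to first order, which supports estimating them in a separate first stage. The whole loss comes from the loadings. By Corollary 1, neither a better optimizer nor a bias correction can remove it.

**Scope.** The results are asymptotic and assume the Gaussian model. They exclude factors exactly at the threshold, repeated factors, zero couplings and singular latent covariances. The last restriction excludes $\sigma_h^2=0$. Algorithm 1 takes the number of supercritical factors as an input.

## 8 Conclusion

Under Assumption 1, formula (4) replaces the inverse Fisher information of PPLS for every factor above the threshold, and one reweighted eigenvector per factor attains it. Three questions are left open.

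**OP1 (The critical window).** What is the limiting experiment when $\tau\to1$ with $N$?

**OP2 (Unaligned factors).** Does a block version of (4) hold when the latent covariance does not split into one matrix per factor?

**OP3 (Growing rank).** How fast can $r$ grow before the factors stop decoupling?

## References

- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- el Bouhaddani, S., Uh, H.-W., Hayward, C., Jongbloed, G. and Houwing-Duistermaat, J. (2018). Probabilistic partial least squares model: identifiability, estimation and application. *J. Multivariate Anal.* 167.
- Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. Preprint.
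- Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.
- Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* 162.
- Hu, H. and Wang, X. (2026). Exact Stiefel optimization for probabilistic PLS: closed-form updates, error bounds, and calibrated uncertainty. arXiv:2605.11607.
- Keup, C. and Zdeborová, L. (2025). Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. *J. Stat. Mech.*
- Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.
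- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Mergny, P. and Zdeborová, L. (2026). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.
- Pu, Z., Zhang, X. and Hu, J. (2026). Asymptotic theory for sample canonical direction alignment in high-dimensional spiked CCA. arXiv:2606.09153.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. Supplementary Proofs

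We use the following case of the Gagliardo–Nirenberg inequality. On a fixed ball, for each $j$ there are $j'$ and $C$ such that
$$\|u\|_{C^j}\le C\,\|u\|_{L^2}^{3/4}\,\|u\|_{C^{j'}}^{1/4}. \tag{18}$$

### A.1 Proof of Lemma 4

We may enlarge $\mathcal K$ to a finite union of closed balls in $\mathcal Z$.

**Step 1 (Edge bound).** Let $g\succ0$ have all $g_{aa}<1$, and put $Z=Z(g)$. Then
$$\sqrt N\,\|S^\circ[Z^{-1}]\|^{1/2}=\sup\sum_au_a^\top E_a^\circ v_a ,$$
where the supremum is over $\sum_{a,b}Z_{ab}\,u_a^\top u_b\le1$ and $\sum_a|v_a|^2\le1$.

Take independent standard Gaussian scalars $z_a$ and vectors $\xi_a,\zeta_a$, and compare the processes
$$\sum_a\big(u_a^\top E_a^\circ v_a+|u_a||v_a|z_a\big)\qquad\text{and}\qquad\sum_a\big(|v_a|\,\xi_a^\top u_a+|u_a|\,\zeta_a^\top v_a\big).$$
Their variances agree. The first covariance minus the second is
$$\sum_a\big(|u_a||u_a'|-u_a^\top u_a'\big)\big(|v_a||v_a'|-v_a^\top v_a'\big)\ge0 .$$
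By the inequalities of Slepian and Jensen, the expectation of the original supremum is at most the expected supremum of the second process. The square of that process is at most
$$\sum_a\big(|\xi_a^\top u_a|+|u_a||\zeta_a|\big)^2\le\sum_a\frac{(\xi_a^\top u_a)^2}{g_{aa}}+\sum_a\frac{|\zeta_a|^2|u_a|^2}{1-g_{aa}} .$$

Apply $x_a^2/g_{aa}\le x^\top g^{-1}x$ to $x=(\xi_a^\top u_b)_b$. The first sum on the right is then at most
$$\|[\xi_1,\dots,\xi_L]\|^2\sum_{a,b}(g^{-1})_{ab}\,u_a^\top u_b .$$
Both $\|[\xi_1,\dots,\xi_L]\|^2/N$ and $|\zeta_a|^2/p_a$ tend to one in $L^1$. Hence $\mathbb E\|S^\circ[Z^{-1}]\|^{1/2}\le1+o(1)$.

Each point of $\mathcal K$ strictly dominates some $Z(g)$. A finite cover and Gaussian concentration give
$$\sup_{Z\in\mathcal K}\|S^\circ[Z^{-1}]\|^{1/2}\le1-2c$$
outside an event of probability $e^{-c'N}$. This proves the first assertion.

**Step 2 (Integration by parts).** Let $\phi$ be a Lipschitz function of this supremum, equal to one below $1-2c$ and to zero above $1-c$. Insert $\phi$ in all expectations below. Terms involving $\nabla\phi$ or $1-\phi$ are exponentially small. On the support of $\phi$, the matrices $\mathcal G$ and $\mathcal R(Z+tI)$ are bounded for $Z\in\mathcal K$ and $t\ge0$.

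Put $k_{ab}=N^{-1}\operatorname{tr}(G_a\mathcal R_{ab})$, so that $k=Zg_N-I$. For a column $e$ of $E_a^\circ/\sqrt N$, Gaussian integration by parts gives, up to the cutoff terms,
$$\mathbb E\,e^\top\mathcal R_{ab}e=N^{-1}\,\mathbb E\big[\operatorname{tr}\mathcal R_{ab}+(\operatorname{tr}\mathcal R_{aa})\,e^\top\mathcal R_{ab}e+e^\top\mathcal R_{aa}\mathcal R_{ab}e\big].$$
Summing over the columns and dividing by $N$ yields
$$\mathbb E k_{ab}=\gamma_a\mathbb E(g_N)_{ab}+\mathbb E[(g_N)_{aa}k_{ab}]+O(1/N).$$
The gradient of $g_N$ in the noise entries has norm $O(1/N)$, so the Poincaré inequality gives $\operatorname{Var}(\phi g_N)=O(N^{-2})$. Thus $\bar g=\mathbb E[\phi g_N]$ satisfies
$$(1-\bar g_{aa})(Z\bar g-I)_{ab}=\gamma_a\bar g_{ab}+O(1/N). \tag{19}$$

**Step 3 (Identifying the solution).** Follow the segment $Z+tI$ for $0\le t\le t_0$. For large fixed $t_0$, both $\bar g$ and $g$ are $O(1/t_0)$ at its far end. There the fixed-point equation is a contraction, so (19) gives $\bar g-g=O(1/N)$.

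Along the segment, Lemma 1 and (19) show that $|\bar g-g|\le c''$ implies $|\bar g-g|\le C/N$, with uniform constants. Continuity in $t$ gives $\bar g-g=O(1/N)$ on $\mathcal K$.

Therefore $\|\phi g_N-g\|_{L^2(\mathcal K)}=O_P(1/N)$. Each $Z$-derivative is bounded, so (18) gives $\|g_N-g\|_{C^j}=O_P(N^{-3/4})$.

**Step 4 (Signal columns).** The matrix $U$ is independent of $\mathcal G$, and $\mathbb E[\mathcal T\mid\mathcal G]=\bigoplus_kg_N\circ\Gamma_k$. Every $Z$-derivative of an entry of $\mathcal T$ is $N^{-1}$ times a Gaussian quadratic form in $O(N)$ variables with a bounded matrix. Its conditional variance is $O(1/N)$. Integrating over $\mathcal K$ and applying the Sobolev embedding gives the second bound. ∎

### A.2 Proof of Lemma 6

Push the measure $\exp(-Nv^\top\mathbf Av/2)\,dv$ forward by $v\mapsto(|v_a|^2)_a$. In polar coordinates, its density at $\lambda$ is a constant times
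$$\prod_a\lambda_a^{p_a/2-1}\,\mathcal J(\mathbf A,\lambda).$$
We compute this continuous density in a second way. Write $v=\xi\psi+\eta$ with $\eta\perp\psi$. Up to a constant, the measure is $({\det}'\mathbf A)^{-1/2}\,d\xi\otimes\mathcal N(0,\mathbf C/N)$. Only the bounded range $\xi^2\le\sum_a\lambda_a$ contributes.

**Step 1 (Local limit theorem).** Given $\xi$, put
$$Y_a=\sqrt N\big(|v_a|^2-N^{-1}\operatorname{tr}(\pi_a\mathbf C)-\xi^2u_a\big).$$
This vector is centered. Its covariance $\Sigma(\xi)$ is $\Sigma$ with $\xi$ in place of $\xi_0$, and its eigenvalues are bounded above and away from zero.

For $t\in\mathbb R^L$, the variable $t^\top Y$ is a polynomial of degree two in a standard Gaussian vector. Its linear part has norm $O(|t|)$, and its quadratic part has matrix
$$N^{-1/2}\,\mathbf C^{1/2}\Big(\sum_at_a\pi_a\Big)\mathbf C^{1/2}.$$
The eigenvalues $\mu_i$ of this matrix are $O(|t|/\sqrt N)$. At least $\min_ap_a-2$ of them have modulus at least $c'|t|/\sqrt N$. Diagonalizing gives $\mathbb Ee^{it^\top Y}=e^{-t^\top\Sigma(\xi)t/2}+o(1)$ for bounded $t$. For all $t$, it gives
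$$|\mathbb Ee^{it^\top Y}|\le\prod_i(1+4\mu_i^2)^{-1/4}\le(1+c''|t|^2/N)^{-c''N}.$$
By Fourier inversion, the density $\varphi_\xi$ of $Y$ is bounded and is uniformly within $o(1)$ of the $\mathcal N(0,\Sigma(\xi))$ density.

**Step 2 (Tails).** For $|t|\le1$, we have $\mathbb Ee^{t^\top Y}\le C$. Tilting by $e^{t^\top Y}$ turns the law of $\eta$ into another Gaussian law with comparable covariance. The Fourier bound in Step 1 holds for any mean, so the tilted density of $Y$ is bounded too. Choosing $t=y/|y|$ gives $\varphi_\xi(y)\le Ce^{-|y|}$.

**Step 3 (The kernel direction).** By (14), the required density is a constant times
$$({\det}'\mathbf A)^{-1/2}\,N^{L/2}\int\varphi_\xi\big(\sqrt N(\xi_0^2-\xi^2)u\big)\,d\xi .$$
Substitute $\xi=\pm(\xi_0+x/\sqrt N)$ on the two half-lines. Since $\sum_au_a=1$, Step 2 permits dominated convergence. The integral is asymptotic to a constant times
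$$N^{-1/2}(\det\Sigma)^{-1/2}\int e^{-2\xi_0^2x^2\,u^\top\Sigma^{-1}u}\,dx .$$
This is proportional to $N^{-1/2}(\det\Sigma\cdot\xi_0^2\,u^\top\Sigma^{-1}u)^{-1/2}$, as claimed. When $\mathbf A$ has no kernel, there is no $\xi$-integral, and Step 1 at $Y=0$ gives the result. ∎
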